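# MPC-Based Global Trajectory Tracking for a Quadrotor UAV with Monotone Attitude-Dependent Drag, Including Singular References

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Wang and Tayebi obtained uniform semi-global asymptotic tracking for a quadrotor by cascading model predictive control (MPC) with a hybrid attitude controller. Their result concerns upright references and a linear drag fixed in the inertial frame. We treat known drag forces that may depend on attitude and time, are monotone in the velocity, and satisfy smoothness and polynomial growth conditions. The reference may be any motion of the vehicle with bounded velocity, angular velocity and angular acceleration, whose thrust is continuous and stays uniformly inside its limits. This includes singular references, along which a desired attitude cannot be extracted from a desired acceleration. With bounded thrust, unconstrained torque and the same inner loop, a new outer loop gives uniform global asymptotic stability with an exponentially decaying bound. The sampling period and the horizon are arbitrary, and the MPC problem need not be solved to optimality. Near the reference, the bound is proportional to the square root of the initial error. For regular references it can be made proportional to the initial error itself. For steady flights under time-invariant drag, we prove that no controller has a better exponent.

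## I. Introduction

Quadrotor tracking controllers are usually hierarchical. An outer loop chooses an acceleration, a thrust and a desired attitude are extracted from it, and an inner loop tracks that attitude. Hybrid inner loops lead to global results for explicit outer-loop laws [2], [3]. With MPC in the outer loop, Andriën et al. [4] and Izadi et al. [5] proved uniform almost global asymptotic stability. Yang, Wang and Tayebi [1] combined a convex MPC law with the hybrid controller of [6] and proved uniform semi-global asymptotic stability [1, Theorem 5]. Their proof relies on a drag $Dv$ with $D$ constant, diagonal and positive definite, and on a reference whose thrust always has an upward component.

Rotor drag, however, turns with the vehicle. The model validated in [7] is $RDR^\top v$, with two unequal in-plane coefficients and a zero axial coefficient. The axes then no longer decouple, and the attitude error enters the translational dynamics with a gain that grows with the speed. For certain axisymmetric models, the attitude dependence can be absorbed into a modified thrust [8], [9], through a correction that is unbounded in the speed. Even then, the extraction fails where an apparent force vanishes. That case is excluded by assumption in [9, Propositions 4 and 5]. The recent work [10] allows a vanishing commanded force and obtains practical tracking. We know of no global asymptotic result that covers non-axisymmetric drag, bounded thrust and singular references.

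In this paper, we keep the inner loop of [1] and design an outer loop that performs no extraction. The main theorem of [1] is improved in three ways.

1. The drag may be any monotone force satisfying Assumption 1. It may be nonlinear, attitude-dependent, time-varying or zero, and no symmetry is required.
2. Every feasible reference with bounded rates and a thrust margin (Assumption 2) is tracked, including inverted and singular ones.
3. The closed loop is uniformly globally asymptotically stable (UGAS), with a bound $\beta(E_0)e^{-\lambda(t-t_0)}$ in terms of the initial error $E_0$. Here $\beta(s)=cs^\nu$ for small $s$, with $\nu=1/2$ in general and $\nu=1$ for regular references, which include all those of [1]. These exponents are optimal for every steady flight.

The gains in [1] do not depend on the initial condition, so passing from semi-global to global stability is the smallest of these steps. The main step is to use the product of a thrust oscillation and an attitude oscillation. With suitable amplitudes, this product generates any small lateral mean force, whatever the drag. Monotonicity then turns this local maneuver into a global terminal cost.

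Several ingredients are borrowed. Steering by oscillations is classical [11], and exponential bounds with a nonlinear gain come from nonholonomic control [12], [13]. Accepting suboptimal plans goes back to [14], increasing stage weights appear in [15], and costs adapted to non-stabilizable linearizations appear in [16], [17].

## II. Preliminaries

### A. Notations and Definitions

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $e_1,e_2,e_3$ is the standard basis of $\mathbb R^3$. The matrix $\xi^\times$ is defined by $\xi^\times y=\xi\times y$, and the vector $\psi(P)$ by $\psi(P)^\times=(P-P^\top)/2$. We write $a_+=\max\{a,0\}$, and $\sigma_\Delta$ for the projection of $\mathbb R^3$ onto the ball $\{\|y\|\le\Delta\}$. For $x=(x_p,x_v)\in\mathbb R^3\times\mathbb R^3$, let $|x|=\|x_p\|+\|x_v\|$. If $u$ has a Lipschitz derivative on an interval $I$, let

$$\|u\|_I=\operatorname*{ess\,sup}_{I}\ \max\{\|u\|,\|\dot u\|,\|\ddot u\|\}.$$

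The jump counter of hybrid solutions is suppressed. An estimate at time $t$ holds before and after every jump at $t$. A closed loop with error measure $E$ is UGAS if its maximal solutions exist for all $t\ge t_0$ and $E(t)$ is bounded by one $\mathcal{KL}$ function of the initial error and of $t-t_0$, independent of $t_0$.

## III. Problem Formulation

The vehicle is modeled by

$$\dot p=v,\qquad \dot v=ge_3-TRe_3-F(t,R,v),\tag{1a}$$

$$\dot R=R\omega^\times,\qquad I_b\dot\omega=-\omega\times I_b\omega+\tau .\tag{1b}$$

Here $p,v$ are the inertial position and velocity, $R\in\mathrm{SO}(3)$ is the attitude, $\omega$ is the body angular velocity, and $I_b\succ0$ is the inertia matrix. The inputs are the mass-normalized thrust $T\in[0,T_{\max}]$ and the torque $\tau\in\mathbb R^3$. The state is measured. The drag $F$ and the reference are known over the prediction horizon.

**Assumption 1.** The map $F$ is continuous and has the following properties.

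- (a) $(v-v')^\top\big(F(t,R,v)-F(t,R,v')\big)\ge0$ for all $t,R,v,v'$.
- (b) The maps $(\xi,v)\mapsto F(t,R\exp(\xi^\times),v)$ are differentiable. For each $\rho>0$, they and their derivatives are bounded and Lipschitz on $\{\|\xi\|\le1,\ \|v\|\le\rho\}$, uniformly in $(t,R)$.
- (c) There are $c_F,q\ge0$ such that $\|F(t,R,v)-F(t,R',v)\|\le c_F(1+\|v\|)^q\|R-R'\|$ for all $t,R,R',v$.

The drag $Dv$ of [1] satisfies Assumption 1. For further examples, let $v_w(t)$ be a bounded continuous wind and put $y=R^\top(v-v_w)$. The assumption holds for the rotor drag $RDy$ with $D+D^\top\succeq0$, for the quadratic drag $R\sum_i k_i|y_i|y_ie_i$ with $k_i\ge0$, and for sums of these forces.

**Assumption 2.** The reference $(r,R_r,T_r)$ satisfies, for $t\ge0$,

$$\ddot r=ge_3-T_rR_re_3-F(t,R_r,\dot r),\qquad \dot R_r=R_r\omega_r^\times .\tag{2}$$

The velocity $\dot r$ is bounded, and $\omega_r$ is bounded and Lipschitz. The thrust $T_r$ is continuous, with $\delta_T\le T_r\le T_{\max}-\delta_T$ for some $\delta_T>0$.

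Both assumptions are in force in all lemmas and theorems below. Put $\tilde p=p-r$, $\tilde v=v-\dot r$ and $x=(\tilde p,\tilde v)$.

**Problem 1.** Design an MPC outer loop generating a thrust $T\in[0,T_{\max}]$ and a desired attitude $R_d$, such that its cascade with the hybrid inner loop renders the reference UGAS.

## IV. Control System Design

### A. Thrust, Desired Attitude and Admissible Plans

The outer loop chooses $u=(\tilde T,\xi)\in\mathbb R\times\mathbb R^3$ and sets

$$T=T_r+\tilde T,\qquad R_d=R_r\exp(\xi^\times).\tag{3}$$

The translational error then obeys

$$\dot{\tilde p}=\tilde v,\qquad \dot{\tilde v}=f(t,\tilde v,u)+d,\tag{4}$$

where

$$\begin{aligned}f(t,\tilde v,u)&=ge_3-\ddot r-TR_de_3-F(t,R_d,\dot r+\tilde v),\\ d&=T(R_d-R)e_3+F(t,R_d,v)-F(t,R,v).\end{aligned}\tag{5}$$

The *prediction* $\phi(s;t,x,u)$ is the solution at time $s$ of (4) with $d=0$, started from $x$ at time $t$. By (2), $f(t,0,0)=0$. Define the bounded measurable matrices

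$$D_r(t)=-\partial_{\tilde v}f(t,0,0),\qquad G(t)=\partial_uf(t,0,0)\in\mathbb R^{3\times4}.$$

The first column of $G$ is $-R_re_3$.

**Lemma 1.** There is $c_1>0$ such that the following statements hold whenever $0\le T\le T_{\max}$.

1. Let $x,x'$ solve (4) on $[s,t]$ with the same continuous $u$ and arbitrary integrable perturbations $d,d'$. With $\epsilon=\int_s^t\|d-d'\|$,
$$\begin{aligned}\|\tilde v(t)-\tilde v'(t)\|&\le\|\tilde v(s)-\tilde v'(s)\|+\epsilon,\\ |x(t)-x'(t)|&\le|x(s)-x'(s)|+(t-s)\|\tilde v(s)-\tilde v'(s)\|+(1+t-s)\epsilon .\end{aligned}\tag{6}$$
2. Solutions of (1a), for any continuous attitude, satisfy $\|\tilde v(t)\|\le\|\tilde v(s)\|+c_1(t-s)$ for $t\ge s$. So do predictions.
3. One has $\|f(t,0,u)\|\le c_1\|u\|$. If $\|u\|\le1$ and $\|\tilde v\|\le1$, then
$$\big\|f(t,\tilde v,u)+D_r\tilde v-Gu+\tilde TR_r(\xi\times e_3)\big\|\le c_1\big(\|\xi\|^2+\|\tilde v\|^2\big).\tag{7}$$

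*Proof.* See Appendix A. ∎

We call the reference *regular* if $G$ is Lipschitz and $GG^\top\succeq c_GI_3$ for all $t$ and some $c_G>0$. We call it *singular* if $\operatorname{rank}G<3$ at some time. The design uses an exponent $\nu$, chosen as follows:

$$\nu=\tfrac12\ \text{ for any reference},\qquad\text{or}\qquad \nu=1\ \text{ if the reference is regular}.\tag{8}$$

**Remark 1.** In the setting of [1], one has $F=Dv$ and $T_r=\|ge_3-D\dot r-\ddot r\|$. By [1, Assumption 1], $T_r$ is Lipschitz and stays in a compact subset of $(0,T_{\max})$. Let $R_r$ be the attitude extracted in [1] from a zero virtual input. Its angular velocity and acceleration are bounded, so Assumption 2 holds. Moreover, $Gu=-R_r(\tilde Te_3+T_r\,\xi\times e_3)$, and hence $GG^\top=R_r\operatorname{diag}(T_r^2,T_r^2,1)R_r^\top$. Every reference of [1] is therefore regular.

Fix any sampling period $h>0$, horizon $N\ge1$ and bound $\bar u>0$. For an integer $n\ge0$, let $\mathcal U_n(t)$ be the set of *plans* $u:[t,\infty)\to\mathbb R^4$ with Lipschitz derivative such that

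$$0\le T_r+\tilde T\le T_{\max},\qquad \|u\|_{[t,\infty)}\le\bar u,\qquad u=0\ \text{ on }[t+nh,\infty).\tag{9}$$

This set is convex and does not depend on the state of the vehicle. The thrust limits enter without tightening.

### B. MPC-Based Design for the Outer Loop

The bilinear term in (7) does not involve the drag, and the remainder contains no term $\tilde T^2$. These two facts give the following lemma, in which the case $\nu=1/2$ needs no rank condition on $G$.

**Lemma 2.** There are $\Delta,c_0>0$ with the following property. For all $t\ge0$ and $z\in\mathbb R^6$ with $|z|\le2\Delta$, there is a plan $S_t(z)\in\mathcal U_1(t)$ that vanishes at $t$ together with its derivative and satisfies

$$\|S_t(z)\|_{[t,\infty)}^{1/\nu}\le c_0|z|,\qquad |\phi(t+h;t,z,S_t(z))|\le\tfrac14|z|.\tag{10}$$

*Proof.* See Appendix B, where $S_t(z)$ is constructed from the linearization along the reference. ∎

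We choose the terminal cost

$$V_f=\Theta\Big(W+\frac{W^2}{\Delta}\Big),\qquad W(x)=|x|+\frac h\Delta\Big(\|\tilde v\|-\frac\Delta2\Big)_+^2,\qquad \Theta\ge3N(1+c_0),\tag{11}$$

and the terminal law $\kappa_t(x)=S_t\big(\sigma_\Delta(\tilde p),\sigma_\Delta(\tilde v)\big)$. Note that $V_f(0)=0$ and that $V_f$ has Lipschitz constant $O((1+s)^3)$ on $\{|x|\le s\}$.

**Lemma 3.** For all $t\ge0$ and $x\in\mathbb R^6$, the state $x^+=\phi(t+h;t,x,\kappa_t(x))$ satisfies

$$N\Big(|x^+|+\|\kappa_t(x)\|_{[t,t+h]}^{1/\nu}\Big)+V_f(x^+)\le V_f(x).\tag{12}$$

*Proof.* See Appendix C. ∎

For $u\in\mathcal U_n(t)$, write $\bar x_i=\phi(t+ih;t,x,u)$ and define

$$J_n(t,x,u)=\sum_{i=1}^n i\,l_i+V_f(\bar x_n),\qquad l_i=|\bar x_i|+\|u\|_{[t+(i-1)h,\,t+ih]}^{1/\nu}.\tag{13}$$

Let $t_k=t_0+kh$ and $x_k=x(t_k)$. Just before the update at $t_k$, the controller stores a plan $\hat u_k\in\mathcal U_{N-1}(t_k)$. The initial plan $\hat u_0$ is arbitrary in this set and may be zero. The MPC problem is

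$$\min_u\ J_N(t_k,x_k,u)\quad\text{s.t.}\quad u\in\mathcal U_N(t_k),\quad u(t_k)=\hat u_k(t_k),\quad \dot u(t_k)=\dot{\hat u}_k(t_k).\tag{14}$$

A minimizer is not required. The controller may select any feasible plan $u_k$ that passes the test

$$J_N(t_k,x_k,u_k)\le L_k:=J_{N-1}(t_k,x_k,\hat u_k).\tag{15}$$

It applies $u_k$ through (3) on $[t_k,t_{k+1}]$ and stores the restriction of $u_k$ to $[t_{k+1},\infty)$ as $\hat u_{k+1}$. Write $x_k^+=\phi(t_{k+1};t_k,x_k,u_k)$.

**Theorem 1.** For every $x_k\in\mathbb R^6$ and $\hat u_k\in\mathcal U_{N-1}(t_k)$, some feasible plan satisfies (15). Every such plan satisfies

$$|x_k^+|\le L_k,\qquad \|u_k\|_{[t_k,\infty)}\le L_k^\nu .\tag{16}$$

Moreover, for each $\Lambda>0$ there is $\varepsilon_\Lambda\in(0,1)$ such that $L_k\le\Lambda$ implies

$$J_{N-1}(t_{k+1},x_k^+,\hat u_{k+1})\le(1-\varepsilon_\Lambda)L_k .\tag{17}$$

*Proof.* See Appendix D. ∎

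**Remark 2.** Unlike the cost in [1], the cost (13) need not be convex. However, Appendix D gives an explicit plan that passes (15). A descent method may start from it, search in any finite-dimensional family of feasible plans, and stop after any number of iterations, including zero.

### C. Hybrid Design for the Inner Loop

By (3), $\dot R_d=R_d\omega_d^\times$ with

$$\omega_d=\exp(-\xi^\times)\omega_r+\int_0^1\exp(-s\xi^\times)\,ds\ \dot\xi .\tag{18}$$

The constraints in (9) and (14) make $\omega_d$ bounded and Lipschitz, also across sampling instants. The bounds depend only on $\bar u$ and the reference.

Let $\tilde R=R_d^\top R$ and $\tilde\omega=\omega-\tilde R^\top\omega_d$. The controller of [6] has a scalar state $\theta$. With $R_\theta=\exp(\theta a_\theta^\times)$, define

$$U(\tilde R,\theta)=\operatorname{tr}\big(A_\theta(I_3-\tilde RR_\theta)\big)+\tfrac{\gamma_\theta}{2}\theta^2,\qquad e_R=R_\theta\,\psi(A_\theta\tilde RR_\theta),$$

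and $\mu_U=U(\tilde R,\theta)-\min_{\theta'\in\Theta_h}U(\tilde R,\theta')$. The feedback is

$$\begin{aligned}\tau&=I_b\tilde R^\top\dot\omega_d+(\tilde R^\top\omega_d)\times I_b\tilde R^\top\omega_d-2k_Re_R-k_\omega\tilde\omega,\\ \dot\theta&=-k_\theta(\gamma_\theta\theta+2a_\theta^\top e_R)\quad\text{if }\mu_U\le\delta,\\ \theta^+&\in\arg\min_{\theta'\in\Theta_h}U(\tilde R,\theta')\quad\text{if }\mu_U\ge\delta .\end{aligned}\tag{19}$$

The gains $k_R,k_\omega,k_\theta$ are positive, and the other parameters are chosen as prescribed in [6]. One admissible choice, used in [1], is

$$A_\theta=\operatorname{diag}(2,4,6),\quad a_\theta=\big(0,\sqrt{2/5},\sqrt{3/5}\big),\quad \Theta_h=\{0.9\pi\},\quad \gamma_\theta=7/\pi^2,\quad \delta=0.324 .$$

Put $E_{in}=\|\tilde R-I_3\|+|\theta|+\|\tilde\omega\|$. The following is the only external result used in our proofs.

**Theorem 2** ([6, Proposition 1]; see also [1, Theorem 4]). Fix bounds on $\omega_d$ and $\dot\omega_d$. For each $\rho>0$, there are $k_\rho,\lambda_\rho>0$ such that every solution of (1b), (19) with initial error $E_{in,0}\le\rho$ has finitely many jumps and satisfies

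$$E_{in}(t)\le k_\rho E_{in,0}\,e^{-\lambda_\rho(t-t_0)}.\tag{20}$$

## V. Stability of the Cascaded System

The error of the full closed-loop state is

$$E(t)=|x(t)|+\|u\|_{[t,\infty)}+E_{in}(t).$$

Here $u$ is the plan in memory, namely $\hat u_k$ just before the update at $t_k$ and $u_k$ afterwards. Let $E_0$ be the initial value of $E$, computed with $\hat u_0$.

**Theorem 3.** Let Assumptions 1 and 2 hold, and choose $\nu$ by (8). Let $h>0$, $N\ge1$ and $\bar u>0$ be arbitrary, and choose $V_f$ by (11). Then there are $\lambda,c>0$ and $\beta\in\mathcal K_\infty$, with $\beta(s)=cs^\nu$ on $[0,1]$, such that the following holds. For every $t_0\ge0$, every initial state and every selection of plans, each maximal solution of (1), (3), (14), (15), (19) exists for all $t\ge t_0$, respects $0\le T\le T_{\max}$, and satisfies

$$E(t)\le\beta(E_0)\,e^{-\lambda(t-t_0)}.\tag{21}$$

In particular, the closed loop is UGAS. If $\nu=1$, it is also uniformly locally exponentially stable.

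*Proof.* Theorem 1 provides a plan at every sampling instant, and (9) enforces the thrust limits. The flow and jump conditions in (19) cover the state space. Lemma 1(2) and Theorem 2 exclude finite escape and accumulation of jumps. Hence maximal solutions exist for all $t\ge t_0$.

Fix $\rho\ge1$ and suppose that $E_0\le\rho$. Below, $C$ denotes constants that depend only on $\rho$, the plant, the reference and the design parameters.

*Step 1: the coupling term.* By Lemma 1(2), on $[t_k,t_{k+1}]$,

$$\|v\|\le C(1+k),\qquad |x|\le C(1+k)^2 .\tag{22}$$

The same bounds hold up to time $t_{k+N}$ for predictions started from $(t_k,x_k)$ or $(t_{k+1},x_{k+1})$. Since $\|R-R_d\|\le E_{in}$, equation (5), Assumption 1(c) and (20) give

$$\epsilon_k:=\int_{t_k}^{t_{k+1}}\|d\|\,dt\le C(1+k)^q e^{-\lambda_\rho kh}E_0 .\tag{23}$$

By (6), $|x_{k+1}-x_k^+|\le(1+h)\epsilon_k$.

*Step 2: the perturbed cost.* By (6), the predictions from $x_{k+1}$ and $x_k^+$ under the plan $\hat u_{k+1}$ differ by at most $C\epsilon_k$ on $[t_{k+1},t_{k+N}]$. Both satisfy (22), and $V_f$ has Lipschitz constant at most $C(1+k)^6$ on that region. Their costs therefore differ by at most $C(1+k)^6\epsilon_k$. With (23), this gives

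$$L_{k+1}\le J_{N-1}(t_{k+1},x_k^+,\hat u_{k+1})+Ce^{-\lambda_\rho kh/2}E_0 .\tag{24}$$

*Step 3: decay of the cost.* For any plan $u$, the zero function solves (4) with perturbation $-f(t,0,u)$. Comparing with it by (6), and using Lemma 1(3), we see that the prediction defining $L_0$ is bounded by $CE_0$. Since $1/\nu\ge1$ and $V_f$ is locally Lipschitz with $V_f(0)=0$, we get $L_0\le CE_0$.

By (17), the first term on the right of (24) never exceeds $L_k$. Summing (24) gives $L_k\le CE_0\le C\rho=:\Lambda$ for all $k$. We can now use (17) with this single $\Lambda$:

$$L_{k+1}\le(1-\varepsilon_\Lambda)L_k+Ce^{-\lambda_\rho kh/2}E_0 .$$

Thus $L_k\le CE_0e^{-\lambda'kh}$, where $\lambda'>0$ depends on the same data as $C$.

*Step 4: behavior between samples.* By (16) and Step 1, $|x_{k+1}|\le L_k+(1+h)\epsilon_k$. On $[t_k,t_{k+1}]$, comparison with the zero function and (16) give

$$|x(t)|+\|u_k\|_{[t,\infty)}\le C\big(|x_k|+L_k^\nu+\epsilon_k\big).$$

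Combine this with (20), (23), Step 3 and $E_0\le CE_0^\nu$. There are $C_\rho,\gamma_\rho>0$, independent of $t_0$, such that

$$E(t)\le C_\rho E_0^\nu e^{-\gamma_\rho(t-t_0)}\qquad\text{whenever }E_0\le\rho .\tag{25}$$

*Step 5: a common rate.* Put $\lambda=\gamma_1$. Given $\rho$, choose an integer $K\ge1$ with $C_\rho\rho^\nu e^{-\gamma_\rho Kh}\le1$. If $E_0\le\rho$, the state just before the update at $t_K$ is an admissible initial state with error at most one. Applying (25) with radius $\rho$ up to $t_K$, and with radius one afterwards, gives

$$E(t)\le M_\rho e^{-\lambda(t-t_0)},\qquad M_\rho=\max\{C_\rho\rho^\nu,C_1\}\,e^{\lambda Kh}.$$

Choose $\beta\in\mathcal K_\infty$ with $\beta(s)=\max\{C_1,M_2\}s^\nu$ on $[0,1]$ and $\beta(i)\ge M_{i+1}$ for all integers $i\ge1$. Then (21) holds. ∎

The physical tracking error is

$$X=|x|+\|R-R_r\|+\|\omega-\omega_r\|.$$

By (3) and (18), $X+|T-T_r|$ is at most a constant multiple of $E$. If the controller starts with $\hat u_0=0$ and $\theta=0$, then $E_0$ is at most a constant multiple of $X(t_0)$. For all sufficiently small $X(t_0)$, Theorem 3 therefore gives

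$$X(t)\le c'\,X(t_0)^\nu e^{-\lambda(t-t_0)}.\tag{26}$$

We now show that the square root cannot be avoided. A *steady flight* is a reference with constant $\dot r$, $R_r$ and $T_r$, for a drag that does not depend on $t$. In this case $G$ and $D_r$ are constant. Call an exponent $\nu>0$ *attainable* if there are $c',\lambda>0$ such that, from every state with $X(t_0)$ small enough, some measurable thrust $T\in[0,T_{\max}]$ and some locally integrable torque achieve (26).

**Theorem 4.** For a steady flight satisfying Assumptions 1 and 2, the largest attainable exponent is $1$ if $\operatorname{rank}G=3$, and $1/2$ otherwise. The controller of Theorem 3, with the corresponding $\nu$, attains it.

*Proof.* Attainability follows from (26). Evaluating (26) at $t=t_0$ excludes $\nu>1$.

Suppose that $\operatorname{rank}G<3$, and take a unit vector $\mathbf n$ with $\mathbf n^\top G=0$. The first column of $G$ gives $\mathbf n^\top R_re_3=0$. Hence the body-fixed vector $\mathbf b=RR_r^\top\mathbf n$ is orthogonal to $Re_3$ at all times. Since $\omega_r=0$, we also have $\|\mathbf b-\mathbf n\|\le X$ and $\|\dot{\mathbf b}\|\le X$. Define

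$$Q=\mathbf b^\top\tilde v+\mathbf n^\top D_r\tilde p .$$

While $X\le1/2$, we can write $R=R_r\exp(\xi^\times)$ with $\|\xi\|\le2X\le1$. The thrust does not contribute to $\mathbf b^\top\dot{\tilde v}$, so it may be replaced there by $T_r$. By (7),

$$\mathbf b^\top\dot{\tilde v}=\mathbf b^\top f\big(t,\tilde v,(0,\xi)\big)=\mathbf b^\top\big(-D_r\tilde v+G(0,\xi)\big)+O(X^2)=-\mathbf n^\top D_r\tilde v+O(X^2).$$

Consequently $|\dot Q|\le CX^2$, with $C$ independent of the inputs.

Start from $\tilde p=0$, $\tilde v=\epsilon\mathbf n$, $R=R_r$ and $\omega=0$, so that $Q(t_0)=X(t_0)=\epsilon$. If (26) holds and $\epsilon$ is small, then $X\le1/2$ throughout and $Q\to0$. Therefore

$$\epsilon\le C\int_{t_0}^\infty X^2dt\le\frac{Cc'^2}{2\lambda}\,\epsilon^{2\nu}.$$

Letting $\epsilon\to0$ gives $\nu\le1/2$. ∎

**Remark 3.** By Remark 1, Theorem 3 applies with $\nu=1$ to every plant and reference of [1]. It then gives UGAS, local exponential stability and a decay rate common to all initial states. These conclusions concern the outer loop (14), (15), which differs from the MPC law of [1].

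## VI. Examples

*A singular flight of the rotor drag model.* As in the experiments of [7], take $F=RDR^\top v$ with $D=\operatorname{diag}(d_1,d_2,0)$ and $d_1,d_2>0$. Let $T_{\max}>g$. The vertical descent

$$\dot r=(g/d_1)e_3,\qquad R_r=I_3,\qquad T_r=g$$

satisfies Assumption 2. For every $T$ and $R$,

$$(Re_1)^\top\big(ge_3-TRe_3-RDR^\top\dot r\big)=0 .\tag{27}$$

At this velocity, an acceleration $\epsilon e_1$ with $\epsilon\ne0$ thus requires $Re_1\perp e_1$, however small $\epsilon$ is. No attitude near $R_r$ can be extracted from it, although the reference thrust is just the hover thrust. Differentiating (27) at $(T_r,R_r)$ gives $e_1^\top G=0$. Theorem 3 renders this flight UGAS with $\nu=1/2$, and Theorem 4 shows that this exponent is optimal.

*Dissipativity cannot replace monotonicity.* Let $T_{\max}>g$ and $F=\chi(\|v\|)v$, where $\chi\ge0$ is smooth, is supported in $[1/2,3/2]$, and has $\chi(1)>g+T_{\max}$. Then $v^\top F\ge0$, and Assumption 1(b), (c) hold. Level flight at speed $2$ satisfies Assumption 2. Yet the speed strictly decreases whenever it equals $1$, so no controller reaches this flight from rest.

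*The thrust margin cannot simply be deleted.* With $F=0$ and $T_{\max}=g$, hover is feasible. However, $e_3^\top v$ is nondecreasing for all inputs, so a vehicle that starts downward never returns to hover.

## VII. Conclusions

We have extended MPC-based cascaded tracking to monotone attitude-dependent drag under Assumption 1, and to all feasible references with bounded rates and a thrust margin. The cascade is UGAS with an exponentially decaying bound, for any sampling period and horizon and for suboptimal plans. For steady flights, the best local dependence on the initial error is linear or of square-root type, according to the rank of $G$, and the controller attains it.

The analysis assumes an exact model and, as in [1], unconstrained torque. The constants in the terminal cost may be conservative, and we have not evaluated the scheme numerically.

## Appendix

### A. Proof of Lemma 1

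For item 1, put $y=\tilde v-\tilde v'$. Both solutions use the same $T$ and $R_d$, so Assumption 1(a) gives $y^\top\dot y\le\|y\|\,\|d-d'\|$. This proves the first inequality in (6). Integrating it bounds the position difference, and adding the two bounds proves the second.

For item 2, subtract (2) from (1a):

$$\dot{\tilde v}=\big[T_rR_re_3-TRe_3+F(t,R_r,\dot r)-F(t,R,\dot r)\big]-\big[F(t,R,v)-F(t,R,\dot r)\big].$$

The first bracket is uniformly bounded, and the second has a nonnegative inner product with $\tilde v$. Predictions are the case $R=R_d$.

For item 3, $f(t,0,u)$ is the first bracket with $R=R_d$. Its bound follows from $\|R_d-R_r\|\le\|\xi\|$ and Assumption 1(c). Next,

$$TR_de_3=(T_r+\tilde T)R_r(e_3+\xi\times e_3)+O(\|\xi\|^2).$$

By Assumption 1(b), $F(t,R_d,\dot r+\tilde v)$ differs from its first-order expansion in $(\xi,\tilde v)$ by $O(\|\xi\|^2+\|\tilde v\|^2)$, uniformly in $t$. Substitution into (5) gives (7). ∎

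### B. Proof of Lemma 2

Set $S_t(0)=0$, and let $\zeta=|z|>0$. Divide $[t,t+h]$ into cells $I_j=[s_j,s_j+\ell]$ of equal length $\ell\le1$, and suppose that $\zeta\le\ell$. In this proof, $C$ and the constants in $O(\cdot)$ are independent of $t$, $z$ and $\ell$.

*A fictitious force.* Put

$$A=\begin{bmatrix}0&I_3\\0&-D_r\end{bmatrix},\qquad B=\begin{bmatrix}0\\I_3\end{bmatrix}.$$

Let $\dot\Phi=A\Phi$ with $\Phi(t)=I_6$, and let $M=\Phi^{-1}B$. On $[t,t+h]$, both $\Phi$ and $M$ are bounded and Lipschitz, uniformly in $t$. The solution of $\dot y=Ay+B\mu$ with $y(t)=z$ is

$$y(s)=\Phi(s)\Big(z+\int_t^sM\mu\Big).\tag{28}$$

Let $P$ be the cubic polynomial with $(P,\dot P)=z$ at $t$ and $(P,\dot P)=0$ at $t+h$. The force $\mu^\circ=\ddot P+D_r\dot P$ satisfies

$$\|\mu^\circ\|\le C\zeta,\qquad z+\int_t^{t+h}M\mu^\circ=0 .$$

Let $\bar\mu_j$ be its mean over $I_j$. Since $M$ is Lipschitz, $\mu=\mu^\circ$ satisfies

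$$\int_{I_j}M\mu=\ell M(s_j)\bar\mu_j+O(\ell^2\zeta)\qquad\text{for every }j.\tag{29}$$

There are $h/\ell$ cells. Hence, for any force $\mu$ satisfying (29), the response (28) obeys

$$|y(t+h)|\le C\ell\zeta,\qquad \sup_{[t,t+h]}|y|\le C\big(\zeta+\ell\sup\|\mu\|\big).\tag{30}$$

A *waveform* on $I_j$ is a linear combination $w_j$ of the seven independent functions $\sin^2(i\pi(s-s_j)/\ell)$, $1\le i\le7$, normalized by $\int_{I_j}w_j^2=\ell$. Each waveform vanishes with its derivative at both ends of the cell. Equivalence of norms in finite dimension gives

$$|w_j|\le C,\qquad |\dot w_j|\le C/\ell,\qquad |\ddot w_j|\le C/\ell^2 .$$

*The case $\nu=1/2$.* Define

$$a=\sqrt{\zeta/\ell},\qquad m_j=R_r(s_j)^\top\bar\mu_j,\qquad \eta_j=\frac{m_j\times e_3}{a},\qquad b_j=(a,\eta_j)\in\mathbb R^4 .$$

Then $\|m_j\|\le C\zeta$, $\|\eta_j\|\le C\sqrt{\ell\zeta}$ and $\|b_j\|\le Ca$. The condition

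$$\int_{I_j}M(s)G(s)b_j\,w_j(s)\,ds=0\tag{31}$$

consists of six homogeneous linear equations in seven coefficients. It therefore has a nonzero solution, which we normalize to a waveform. With $m_{j3}=e_3^\top m_j$, define the plan $u=(\tilde T,\xi)$ on $I_j$ by

$$\tilde T=aw_j-m_{j3}w_j^2,\qquad \xi=\eta_jw_j,\tag{32}$$

and extend it by zero after $t+h$. It has a Lipschitz derivative, and $\|u\|_{[t,\infty)}\le C\ell^{-5/2}\sqrt\zeta$.

The first column of $G$ is $-R_re_3$, and $-a\,\eta_j\times e_3=m_j-m_{j3}e_3$. Thus, on $I_j$,

$$Gu-\tilde TR_r(\xi\times e_3)=\mu+m_{j3}w_j^3R_r(\eta_j\times e_3),\qquad \mu:=Gb_jw_j+w_j^2R_rm_j .\tag{33}$$

The term containing $w_j^3$ is $O(\zeta\sqrt{\ell\zeta})$, and hence $O(\ell\zeta)$ because $\zeta\le\ell$.

The force $\mu$ in (33) satisfies (29). Indeed, its first term contributes nothing by (31). For its second term, $MR_r$ is Lipschitz, $\int_{I_j}w_j^2=\ell$, and $R_r(s_j)m_j=\bar\mu_j$.

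Let $y=(y_p,y_v)$ be the response (28) to $\mu$. Since $\|\mu\|\le Ca$, (30) gives $|y|\le C\sqrt{\ell\zeta}$. Therefore $\|\xi\|^2+\|y_v\|^2\le C\ell\zeta$.

For $\zeta$ below a threshold that depends on $\ell$ but not on $t$, we have

$$\|u\|_{[t,\infty)}\le\min\{1,\bar u,\delta_T\},\qquad \|y_v\|\le1 .\tag{34}$$

Then $u\in\mathcal U_1(t)$, and (7) and (33) give

$$\dot y_v=-D_ry_v+\mu=f(s,y_v,u)+O(\ell\zeta).\tag{35}$$

*The case $\nu=1$.* Choose any waveforms, and put

$$u=w_j^2\,G(s_j)^\top\big(G(s_j)G(s_j)^\top\big)^{-1}\bar\mu_j\quad\text{on }I_j,$$

again extended by zero. Regularity gives $\|u(s)\|\le C\zeta$ and $\|u\|_{[t,\infty)}\le C\ell^{-2}\zeta$. Since $MG$ is Lipschitz, $\mu=Gu$ satisfies (29). By (30), its response obeys $|y|\le C\zeta$. For small $\zeta$, (34) holds again. The bilinear term and the remainder in (7) are $O(\zeta^2)$, and hence $O(\ell\zeta)$, so (35) holds as well.

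*Conclusion.* In both cases, $y$ solves (4) from $z$ with a perturbation of size $O(\ell\zeta)$. By (6) and (30),

$$|\phi(t+h;t,z,u)|\le C\ell\zeta .$$

First fix $\ell$ so that $C\ell\le1/4$. Then choose $\Delta\le\ell/2$ so that (34) holds for all $\zeta\le2\Delta$. The plan $S_t(z)=u$ satisfies (10), with $c_0$ given by the bound on $\|u\|_{[t,\infty)}$ for this $\ell$. ∎

### C. Proof of Lemma 3

Let $z=(\sigma_\Delta(\tilde p),\sigma_\Delta(\tilde v))$, $\zeta=|z|\le2\Delta$ and $Y=(\|\tilde v\|-\Delta)_+$. Then $|x-z|=|x|-\zeta$ and $\|\tilde v-\sigma_\Delta(\tilde v)\|=Y$. Compare the predictions from $x$ and from $z$ under the same plan $S_t(z)$. By (6) and (10),

$$\|\tilde v^+\|\le Y+\frac\zeta4\le Y+\frac\Delta2,\qquad |x^+|\le|x|-\frac34\zeta+hY .$$

Considering $Y=0$ and $Y>0$ separately shows that $Y^2+\Delta Y\le(\|\tilde v\|-\Delta/2)_+^2$. Hence

$$W(x^+)\le|x|-\frac34\zeta+\frac h\Delta\big(Y^2+\Delta Y\big)\le W(x)-\frac34\zeta .$$

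It follows that

$$V_f(x)-V_f(x^+)\ge\frac34\Theta\,\zeta\Big(1+\frac{W(x)}\Delta\Big)\ge\frac38\Theta\,W(x).$$

The last inequality is immediate if $\zeta\ge\Delta/2$. If $\zeta<\Delta/2$, then $z=x$ and $W(x)=\zeta$, so it holds in that case too.

Finally, $|x^+|\le W(x^+)\le W(x)$ and $\|\kappa_t(x)\|_{[t,t+h]}^{1/\nu}\le c_0\zeta\le c_0W(x)$. Since $\frac38\Theta\ge N(1+c_0)$, (12) follows. ∎

### D. Proof of Theorem 1

Let $\bar x=\phi(t_{k+N-1};t_k,x_k,\hat u_k)$. Consider the plan that equals $\hat u_k$ up to $t_{k+N-1}$ and $\kappa_{t_{k+N-1}}(\bar x)$ afterwards. Both pieces vanish with their derivatives at the junction, so this plan is feasible for (14). This includes the case $N=1$, where $\hat u_k=0$. Its cost is

$$L_k-V_f(\bar x)+Nl_N+V_f(\bar x_N),$$

which is at most $L_k$ by Lemma 3.

Now let $u_k$ be any feasible plan satisfying (15). Write $J$ for its cost and $\Sigma=\sum_{i=1}^Nl_i$. Each $l_i$ is at most $J\le L_k$, which proves (16).

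Shifting the plan by one period lowers each weight in (13) by one and leaves the terminal state unchanged. Therefore

$$J_{N-1}(t_{k+1},x_k^+,\hat u_{k+1})=J-\Sigma .$$

If $L_k\le\Lambda$, then $|\bar x_N|\le\Sigma\le\Lambda$. Let $c_\Lambda>0$ be a Lipschitz constant of $V_f$ on $\{|x|\le\Lambda\}$. Then $V_f(\bar x_N)\le c_\Lambda\Sigma$, so $J\le(N+c_\Lambda)\Sigma$. This proves (17) with $\varepsilon_\Lambda=1/(N+c_\Lambda)$. ∎
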